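# Scale-Free Fixed Dimensional Encodings: Multi-Vector Retrieval with Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-vector retrieval models represent a query $Q$ and a document $P$ as sets of vectors and score them by the Chamfer similarity. The Fixed Dimensional Encodings (FDEs) of MUVERA replace this score by one inner product. For sets of $m$ unit vectors they have additive error $\varepsilon$ in dimension $(m/\varepsilon)^{O(1/\varepsilon^2)}$, up to logarithmic factors. Recent lower bounds leave little room to reduce this dimension.

We show that the same dimension supports a much stronger guarantee. We construct data-oblivious FDEs that approximate the Chamfer *distance* within a factor $1\pm\varepsilon$. For unit vectors, the error in the normalized similarity drops from $\varepsilon$ to $\varepsilon(1-\mathrm{NChamfer}(Q,P))$. The guarantee holds for arbitrary vectors and at every distance scale. The dimension does not depend on the size of the query, the ambient dimension, or the aspect ratio. It is $(m/\varepsilon)^{O(1/\varepsilon^2)}\log^2(1/\delta)$ for failure probability $\delta$, and for fixed $\varepsilon$ the exponent of $m$ can be taken to be $(1+\varepsilon)^2/(4\varepsilon^2)+O(1)$.

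## 1 Introduction

Late-interaction models such as ColBERT [2] keep one embedding per token, so they cannot directly use indexes built for maximum inner product search (MIPS). Dhulipala, Hadian, Jayaram, Lee and Mirrokni [1] addressed this with MUVERA, which maps each query and each document to a single vector. Their main theorem says that the inner product of these vectors approximates the normalized Chamfer similarity to additive error $\varepsilon$. Later work [3, 4] showed that the exponent $O(1/\varepsilon^2)$ in their dimension is nearly optimal.

An additive guarantee says least about the best matches. Suppose two documents have similarities $1-u$ and $1-2u$ to a query. The first has half the squared Chamfer distance of the second. To separate them using the theorem of [1], one must take $\varepsilon<u/2$, and the dimension bound becomes $(m/u)^{O(1/u^2)}$. Moreover, $u$ depends on the query, which is unknown when the documents are encoded. Approximate nearest neighbor search usually asks for relative error. We ask whether one encoding of fixed dimension can provide it for every $u$.

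**Contributions.** We prove that it can (Theorem 2.1 and Corollary 2.2). The table compares the guarantees, using the notation of §1.1.

| | Input | Error | Dimension |
|---|---|---|---|
| MUVERA [1], with repetitions | unit vectors, $\lvert Q\rvert+\lvert P\rvert\le m$ | $\varepsilon$ | $(m/\varepsilon)^{O(1/\varepsilon^2)}\log\frac1\delta\log\frac d\delta$ |
| Corollary 2.2 | unit vectors, $\lvert P\rvert\le m$ | $\varepsilon(1-\mathrm{NChamfer})$ | $(m/\varepsilon)^{O(1/\varepsilon^2)}\log^2\frac1\delta$ |
| Theorem 2.1, $z\in\{1,2\}$ | any vectors, $\lvert P\rvert\le m$ | $\varepsilon\cdot\mathrm{CD}_z$ | $(m/\varepsilon)^{O(1/\varepsilon^2)}\log^z\frac1\delta$ |

We also give an explicit leading term for the exponent of $m$. As a consequence of the theorem, one exact MIPS call returns a $(1+O(\varepsilon))$-approximate nearest neighbor under the Chamfer distance. Finally, we show that relative error requires dimension $\Omega(\log(1/\delta))$, even for two-point documents on a line (Proposition 2.3). Our results concern dimension and accuracy. We make no claim about encoding time.

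### 1.1 Chamfer Distance and the Relative-Error Encoding Problem

For nonempty finite $Q,P\subset\mathbb R^d$ and $z\in\{1,2\}$, define

$$\mathrm{CD}_z(Q,P)=\sum_{q\in Q}\min_{p\in P}\|q-p\|^z,\qquad \mathrm{NChamfer}(Q,P)=\frac1{|Q|}\sum_{q\in Q}\max_{p\in P}\langle q,p\rangle .$$

Here $\mathrm{CD}_1$ is the Euclidean Chamfer distance and $\mathrm{CD}_2$ is its squared variant. For unit vectors,

$$\mathrm{CD}_2(Q,P)=2|Q|\,\bigl(1-\mathrm{NChamfer}(Q,P)\bigr).\tag{1}$$

An FDE is a pair of random maps $\mathbf F_{\rm q},\mathbf F_{\rm doc}$ from sets to $\mathbb R^{d_{\rm FDE}}$. The two maps share randomness, and each sees only its own input set. We want

$$\langle\mathbf F_{\rm q}(Q),\mathbf F_{\rm doc}(P)\rangle=(1\pm\varepsilon)\,\mathrm{CD}_z(Q,P)$$

with probability $1-\delta$, for every fixed $Q$ and every fixed $P$ with at most $m$ points.

### 1.2 Our Approach: Erasing the Document from a Gaussian Sketch

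Deciding whether a point $x$ is near $P$ at one scale $r$ takes a table of size $m^{O(1/\varepsilon^2)}$. Relative error involves infinitely many scales. If their tables are superimposed in finitely many coordinates, they add noise to one another. This noise must vanish as $x$ approaches any of the $m$ points of $P$, although the query map does not know these points.

Three ideas handle this.

1. **The document can cancel the noise.** Given $m$ Gaussian sketches of a Hilbert-space feature map, the document chooses a linear combination that is constant on $P$. After that constant is subtracted, the result is an exact Gaussian sketch of the part of the query's features that is orthogonal to the document's features.
2. **Few scales need a table.** Away from the edge lengths of a minimum spanning tree of $P$, the norm of this orthogonal part measures the distance to $P$, for a suitable feature map. Tables are needed only near those $m-1$ lengths.
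3. **Each table can be made small.** The document runs multiplicative weights on noisy observations of the query point and recenters at the current weighted mean. This gives the explicit exponent while the query map stays oblivious.

### 1.3 Related Work on Encodings of Chamfer Similarity

The closest work is MUVERA [1]. For additive error, Jayaram [3] proved a dimension lower bound of $(\varepsilon^2m)^{\Omega(1/\varepsilon)}$. For single-vector queries, he also gave an encoding in which a root of the inner product additively approximates the maximum absolute inner product. Jayaram, Lin, Mirrokni and Woodruff [4] raised the lower bound to $m^{\Omega_\beta(1/\varepsilon^{2-\beta})}$ for every fixed $\beta\in(0,1)$, all small $\varepsilon$, and $m$ at least a suitable power of $1/\varepsilon$. Their instance has at most $2^{m^{O_\beta(1)}}$ queries and documents. Relative error implies additive error, so the exponent $O(1/\varepsilon^2)$ in Corollary 2.2 cannot be replaced by $O(1/\varepsilon^{2-\beta})$.

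Relative error is known for *computing* the Chamfer distance when both sets are available [5, 6, 7]. Those algorithms do not give an inner product representation. Single-scale tables of size $m^{O(1/\varepsilon^2)}$ go back to Kushilevitz, Ostrovsky and Rabani [8]. Keeping one table per scale makes the size grow with the aspect ratio. Nearest neighbor data structures avoid this growth by using the connectivity scales of the point set [9], and we borrow that idea. There, however, the query follows a search tree built from the data, which an FDE cannot do. Our single-scale exponent equals the space exponent of the data-dependent structure of Andoni, Laarhoven, Razenshteyn and Waingarten [10] at subpolynomial query time.

Several other tools come from elsewhere. The embedding of the square root of the Euclidean metric is Schoenberg's [11]. Summing weighted single-scale maps is Assouad's method [12]; see also [13]. Measuring the distance to a set by a conditional variance is suggested by the local nondeterminism of Gaussian fields [14, 15]. The single-scale test combines the multiplicative weights potential [16], the observation process of stochastic localization [17], and the device of Braverman and Rao [18] of sampling under the graph of a density.

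## 2 Scale-Free Fixed Dimensional Encodings

We first build an estimator for one query point $x$. Summing over $x\in Q$ and averaging independent repetitions will give the FDE.

Write $\rho=\rho(x)=\min_{p\in P}\|x-p\|$, and let $p^*$ attain the minimum. The construction has parameters $c\in(1,9]$, $\zeta$ and $R_{\rm reps}$, where

$$\theta=1-1/c,\qquad 0<\zeta\le\theta/10 .$$

We assume $m\ge2$. All constants in $O(\cdot)$ are absolute. The symbol $\Pi$ denotes a quantity bounded by $(m/\zeta)^{O(1)}$, which may change from line to line.

**Erasing the Document.** A *Gaussian functional* on a Hilbert space is a centered Gaussian process $X$ with $\mathbb E[X(v)X(v')]=\langle v,v'\rangle$. It respects each fixed linear relation almost surely.

Let $V$ be any map from $\mathbb R^d$ to a Hilbert space, and fix $p_0\in P$. Let $\mathcal L_V=\mathrm{span}\{V(p)-V(p_0):p\in P\}$. Let $V^\perp(x)$ be the projection of $V(x)-V(p_0)$ onto $\mathcal L_V^\perp$. This vector does not depend on the choice of $p_0$, so

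$$\|V^\perp(x)\|\le\|V(x)-V(p^*)\| .\tag{2}$$

Draw independent Gaussian functionals $X_1,\dots,X_m$ as shared randomness, and put

$$S(x)=\bigl(1,X_1(V(x)),\dots,X_m(V(x))\bigr)\in\mathbb R^{m+1}.$$

The vectors $\bigl(X_l(V(p)-V(p_0))\bigr)_{l\le m}$, for $p\in P$, span at most $m-1$ dimensions. The document picks a unit vector $u\in\mathbb R^m$ orthogonal to them, as a measurable function of these vectors alone. It sets $X=\sum_lu_lX_l$ and $e_P=(-X(V(p_0)),u)$. Since $X$ vanishes on $\mathcal L_V$,

$$\langle S(x),e_P\rangle=X(V^\perp(x)).\tag{3}$$

The vector $u$ depends only on the restrictions of the $X_l$ to $\mathcal L_V$. These are independent of the restrictions to $\mathcal L_V^\perp$. Hence $X$ is a Gaussian functional on $\mathcal L_V^\perp$. We call $(S,e_P,X)$ an *erasure sketch* of $V$.

**Inactive Scales.** Let $\Phi$ be a feature map of the Gaussian kernel, so that $\langle\Phi(x),\Phi(x')\rangle=e^{-\|x-x'\|^2}$. Let $A(x)$ be the function $r\mapsto\Phi(x/r)-\Phi(0)$, viewed in the vector-valued $L^2$ space on $(0,\infty)$ with measure $dr/(2\sqrt\pi)$. For $\Omega\subseteq(0,\infty)$,

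$$\bigl\|(A(x)-A(x'))|_\Omega\bigr\|^2=\psi_\Omega(\|x-x'\|),\qquad\psi_\Omega(t):=\frac1{\sqrt\pi}\int_\Omega\bigl(1-e^{-t^2/r^2}\bigr)\,dr .$$

Each $\psi_\Omega$ is nondecreasing, and $\psi_{(0,\infty)}(t)=t$. The integrand is at most $\min\{1,t^2/r^2\}$, so for every $a\ge1$,

$$\Omega\cap[t/a,\,ta]=\emptyset\quad\Longrightarrow\quad\psi_\Omega(t)\le2t/a .\tag{4}$$

Set $n_0=\lceil(m/\zeta)^2\rceil$, $\mu=\zeta/n_0$ and $K=4m^5/\mu^4$. A *band* is an interval $[2^j,2^{j+1})$ with $j\in\mathbb Z$. It is *active* if it meets $[\ell/K,\ell K]$ for some edge length $\ell$ of a minimum spanning tree of $P$. Let $J$ be the union of the active bands, and let $n_P$ be their number. Using $m\ge2$ and $\zeta\le1/10$, we have $K\le64(m/\zeta)^{13}$ and

$$n_P\le m(2\log_2K+2)\le n_0.$$

As shared randomness, let $\Omega$ contain each band independently with probability $1/n_0$. Take an erasure sketch of $A_\Omega(x)=A(x)|_\Omega\oplus\mu A(x)$, and define

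$$Y_0(x)=n_0(1-1/n_0)^{-n_P}\cdot\mathbf 1[\Omega\cap J=\emptyset]\cdot\langle S(x),e_P\rangle^2 .$$

Let $Y_{\rm in}(x)$ be the product of $z$ independent copies of $Y_0(x)$. Write $\psi=\psi_{(0,\infty)\setminus J}$. We will show that $\mathbb EY_{\rm in}(x)\approx\psi(\rho)^z$. What remains to be estimated is $h(\rho)$, where

$$h(t)=t^z-\psi(t)^z=\psi_J(t)\,(t+\psi(t))^{z-1}.$$

The function $h$ is nondecreasing, satisfies $0\le h(t)\le t^z$, and is known to the document.

**Single-Scale Tables.** Set

$$T_0=32\ln(4m/\zeta^2),\qquad\eta=\zeta^2/T_0,\qquad\sigma=(1+2\zeta)\sqrt c\le4.$$

Lemmas A.2 and A.3 construct two $\Pi$-Lipschitz maps $\phi,\phi'$ from $\mathbb R^d$ into Hilbert spaces. They do not depend on $P$, and their values have squared norm $4/3$. For each $P$, the lemmas give a *test* $\tau_P(x)=\langle\phi(x),g_P\rangle$ and a *cutoff* $\chi_P(x)=\langle\phi'(x),g'_P\rangle$. Both take values in $[0,1]$, and

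$$\tau_P(x)\ge1-\eta\ \text{ if }\rho\le1,\qquad\tau_P(x)\le\eta\ \text{ if }\rho\ge\sigma,\tag{5}$$

$$\chi_P(x)\ge1-\zeta^2\ \text{ if }\tfrac12\le\rho\le4,\qquad\chi_P(x)\le2T_0\rho^2\ \text{ always}.\tag{6}$$

Moreover $\|g'_P\|^2\le\Pi$ and $\|g_P\|^2\le N$, where

$$N=(1/\zeta)^{O(1/\zeta^2)}\cdot m^{(1+3\zeta/\theta)/\theta^2+O(1)}.\tag{7}$$

**Active Scales.** For $i\in\mathbb Z$ let $r_i=(1+\zeta)^i$, $\tau_i(x)=\tau_{P/r_i}(x/r_i)$ and $\chi_i(x)=\chi_{P/r_i}(x/r_i)$. Define

$$\Psi(x)=\phi'(x)\otimes\bigl(1\oplus\phi(x)\oplus\phi((1+\zeta)x)\bigr),\qquad B(x)=\bigoplus_{i\in\mathbb Z}\sqrt{r_i}\,\bigl(\Psi(x/r_i)-\Psi(0)\bigr).$$

The map $\Psi$ is $\Pi$-Lipschitz and $\|\Psi\|^2\le5$. Summing two geometric series gives

$$\|B(x)-B(x')\|^2\le\sum_ir_i\min\{20,\ \Pi\|x-x'\|^2/r_i^2\}\le\Pi\|x-x'\| .\tag{8}$$

In particular, $B$ is well defined.

The functions $(\tau_i-\tau_{i-1})\chi_i$ and $\chi_i$ are linear functionals of $\Psi(x/r_i)$. By (6), they vanish on $P$. Place their coefficient vectors, divided by $\sqrt{r_i}$, in block $i$. This gives vectors $g_{i,1}$ and $g_{i,2}=\dots=g_{i,2z}$ in $\mathcal L_B^\perp$ with

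$$\begin{aligned}\langle B^\perp(x),g_{i,1}\rangle&=(\tau_i(x)-\tau_{i-1}(x))\chi_i(x),&\|g_{i,1}\|^2&\le\Pi N/r_i,\\ \langle B^\perp(x),g_{i,l}\rangle&=\chi_i(x),&\|g_{i,l}\|^2&\le\Pi/r_i\qquad(l\ge2).\end{aligned}\tag{9}$$

Let $\mathcal I=\{i:h(r_i)>\zeta^2r_i^z\}$. This set is finite by Lemma A.6. Take $2z$ independent erasure sketches $(S^{(l)},e_P^{(l)},X^{(l)})$ of $B$, and define

$$Y_{\rm act}(x)=\beta_P\prod_{l=1}^{2z}\langle S^{(l)}(x),e^{(l)}_P\rangle,\qquad\beta_P=\Bigl(\frac\pi2\Bigr)^z\sum_{i\in\mathcal I}h(r_i)\prod_{l=1}^{2z}\|g_{i,l}\|\,\mathrm{sign}\,X^{(l)}(g_{i,l}).$$

**Final Encoding.** Each of $Y_{\rm in}(x)$ and $Y_{\rm act}(x)$ is a product of $2z$ inner products in $\mathbb R^{m+1}$, times a scalar known to the document. Taking tensor products and concatenating, we get

$$Y(x):=Y_{\rm in}(x)+Y_{\rm act}(x)=\langle\vec x,\vec P\rangle,\qquad\vec x,\vec P\in\mathbb R^{2(m+1)^{2z}}.$$

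Apart from the shared randomness, $\vec x$ depends only on $x$, and $\vec P$ depends only on $P$.

Repeat the construction $R_{\rm reps}$ times independently. Let $\mathbf F_{\rm q}(Q)$ be the concatenation of the vectors $\sum_{q\in Q}\vec q$. Let $\mathbf F_{\rm doc}(P)$ be the concatenation of the vectors $\vec P$, multiplied by $2/\bigl((1+c^{-z/2})R_{\rm reps}\bigr)$. Then $d_{\rm FDE}=2(m+1)^{2z}R_{\rm reps}$.

### 2.1 Theoretical Guarantees for Scale-Free FDEs

The dimension is governed by the exponents

$$\kappa_2(\varepsilon)=\frac{(1+\varepsilon)^2}{4\varepsilon^2},\qquad\kappa_1(\varepsilon)=\frac{(1+\varepsilon)^4}{16\varepsilon^2}.$$

**Theorem 2.1 (Relative-Error FDE Approximation).** *Let $z\in\{1,2\}$, $\varepsilon,\delta\in(0,1/2]$, $\gamma\in(0,1]$, $m\ge2$ and $d\ge1$. There is a data-oblivious FDE of dimension*

$$d_{\rm FDE}\le\Bigl(\frac1{\gamma\varepsilon}\Bigr)^{O(1/(\gamma\varepsilon)^2)}\cdot m^{(1+\gamma)\kappa_z(\varepsilon)+O(1)}\cdot\log^z\frac1\delta$$

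*such that, for all nonempty finite $Q,P\subset\mathbb R^d$ with $|P|\le m$, the bounds*

$$(1-\varepsilon)\,\mathrm{CD}_z(Q,P)\le\langle\mathbf F_{\rm q}(Q),\mathbf F_{\rm doc}(P)\rangle\le(1+\varepsilon)\,\mathrm{CD}_z(Q,P)$$

*hold in expectation and with probability at least $1-\delta$.*

The choice $\gamma=1$ gives dimension $(m/\varepsilon)^{O(1/\varepsilon^2)}\log^z(1/\delta)$. The choice $\gamma=\varepsilon^2$ gives $C_\varepsilon\,m^{\kappa_z(\varepsilon)+O(1)}\log^z(1/\delta)$, where $C_\varepsilon$ depends only on $\varepsilon$.

We next return to similarities. Since $1-\mathrm{NChamfer}\le2$, part (a) below recovers the additive guarantee of [1, Theorem 2.1] after halving $\varepsilon$.

**Corollary 2.2.** *For sets of unit vectors and documents of at most $m$ points, there is an FDE with the dimension bound of Theorem 2.1 for $z=2$ and the following properties.*

*(a) For every $Q$ and $P$, with probability at least $1-\delta$,*

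$$\Bigl|\tfrac1{|Q|}\langle\mathbf F_{\rm q}(Q),\mathbf F_{\rm doc}(P)\rangle-\mathrm{NChamfer}(Q,P)\Bigr|\le\varepsilon\,\bigl(1-\mathrm{NChamfer}(Q,P)\bigr).$$

*(b) For every $Q$ and $P_1,\dots,P_n$, with probability at least $1-n\delta$, any index $i^*$ maximizing $\langle\mathbf F_{\rm q}(Q),\mathbf F_{\rm doc}(P_i)\rangle$ satisfies*

$$1-\mathrm{NChamfer}(Q,P_{i^*})\le\frac{1+\varepsilon}{1-\varepsilon}\,\min_i\bigl(1-\mathrm{NChamfer}(Q,P_i)\bigr).$$

For bounded vectors in a fixed dimension, rounding the query to a net gives a deterministic additive encoding. No deterministic encoding of finite dimension has relative error. The same argument shows that our dependence on $\delta$ is optimal for $z=1$.

**Proposition 2.3.** *Let $z\in\{1,2\}$. Any FDE for $\mathrm{CD}_z$ with relative error $1/2$ and failure probability $\delta\le1/2$ has dimension at least $\log_{13}\lfloor(2\delta)^{-1/2}\rfloor$. This holds even for $Q,P\subset[0,1]$ with $|Q|=1$ and $|P|=2$.*

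## 3 Conclusion

A single inner product can approximate the Chamfer distance to relative error at every scale, within the dimension bound previously known for additive error. The document cancels the sketching noise at its own points, and it needs tables only at the scales of its minimum spanning tree.

**Limitations.** The encodings are dense and use exact real values of shared Gaussian processes. We do not reproduce the sparsity or running time guarantees of MUVERA, and we report no experiments. The absolute constant added to the exponent of $m$ is large, and we have not optimized it. We do not prove that $\kappa_z(\varepsilon)$ is the best leading term. For $z=2$, a gap remains between $\log(1/\delta)$ and $\log^2(1/\delta)$.

## A Missing Proofs from Section 2

We first construct the single-scale tables. We then analyze the two estimators and prove the statements of §2.1.

### A.1 Single-Scale Tables

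Both tables come from the following way of turning a noisy observation of $x$ into a feature vector.

**Lemma A.1.** *Let $f_x$, for $x\in\mathbb R^d$, be positive probability densities on a $\sigma$-finite measure space $\mathcal Y$, with $\mathrm{KL}(f_x\|f_{x'})\le L\|x-x'\|^2/2$. Define $\varphi(x)\in L^2(\mathcal Y\times(0,\infty))$ by*

$$\varphi(x)(y,u)=2\,(1-u/f_x(y))_+ .$$

*Then $\|\varphi(x)\|^2=4/3$, and*

$$\tfrac34\|\varphi(x)-\varphi(x')\|^2=\int\frac{(f_x-f_{x'})^2}{\max\{f_x,f_{x'}\}}\le2L\|x-x'\|^2.\tag{10}$$

*Moreover, $\varphi(x)$ is the density of a pair $(y,u)$ in which $y\sim f_x$, and $u/f_x(y)$ is independent of $y$ with density $2(1-t)$ on $[0,1]$. Thus $\langle\varphi(x),\mathbf 1_E\rangle=\Pr_x[(y,u)\in E]$ for every set $E$ of finite measure.*

*Proof.* The last two statements follow from the definition. For $0<f\le f'$,

$$\int_0^\infty(1-u/f)_+(1-u/f')_+\,du=\frac f2-\frac{f^2}{6f'}.$$

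This gives the norm and the equality in (10). For the inequality, use $(f-f')^2\le4\max\{f,f'\}(\sqrt f-\sqrt{f'})^2$ and the standard bound $\int(\sqrt{f_x}-\sqrt{f_{x'}})^2\le\mathrm{KL}(f_x\|f_{x'})$. ∎

The next proof uses Itô's formula, the Girsanov formula for bounded drifts, and the exponential martingale inequality [19]. The last says that a continuous local martingale $M$ with $M_0=0$ satisfies, for all $\zeta,\lambda>0$,

$$\Pr\bigl[\exists t:\ M_t>\tfrac\zeta2\langle M\rangle_t+\lambda\bigr]\le e^{-\zeta\lambda}.\tag{11}$$

**Lemma A.2 (Test).** *There is a $\Pi$-Lipschitz map $\phi$ with $\|\phi\|^2=4/3$ such that every $P$ with $1\le|P|\le m$ has a vector $g_P$ with the following properties. The function $\tau_P=\langle\phi(\cdot),g_P\rangle$ takes values in $[0,1]$ and satisfies (5), and $\|g_P\|^2\le N$ with $N$ as in (7).*

*Proof.* Put

$$\lambda=\zeta^{-1}\ln(8/\eta),\quad\Lambda=\theta^{-1}\ln m+2\lambda,\quad T=\lceil2\Lambda/\zeta\rceil,\quad k=\lceil72\zeta^{-2}\ln(4T/\eta)\rceil .$$

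Each of $1/\eta$, $T$ and $k$ is at most $(\ln(2m)/\zeta)^{O(1)}$.

*The observations.* Let $y_t=tx+W_t$, where $W$ is standard Brownian motion in $\mathbb R^d$. Independently, let $v=Gx+\xi$, where $G\in\mathbb R^{k\times d}$ and $\xi\in\mathbb R^k$ have independent standard Gaussian entries. For $j=1,\dots,T$, the transcript at time $j$ is $\omega_j=((y_t)_{t\le j},G,v)$.

As base measure, take Wiener measure for $y$, Gaussian measure for $G$, and Lebesgue measure for $v$. If $\mathsf n$ is the standard Gaussian density on $\mathbb R^k$, then $\omega_j$ has density

$$f_{x,j}=\exp\bigl(\langle x,y_j\rangle-j\|x\|^2/2\bigr)\,\mathsf n(v-Gx).$$

We have $\mathrm{KL}(f_{x,j}\|f_{x',j})=(j+k)\|x-x'\|^2/2$. Let $\varphi_j$ be the map of Lemma A.1 for this family, and set $\phi=T^{-1/2}\bigoplus_{j\le T}\varphi_j$. This map has the stated norm and Lipschitz constant.

*The acceptance rule.* Define probability distributions on $P$ by

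$$w_t(p)\ \propto\ \exp\bigl(\theta(\langle y_t,p\rangle-t\|p\|^2/2)\bigr),\qquad\bar w_j=\frac1j\int_0^jw_t\,dt .$$

Let $b_t$ and $\bar b_j$ be their means. Let $s_t$ and $\bar s_j$ be the expectations of $\|x-p\|^2$ under them. Then

$$\bar s_j=\mathbb E_{p\sim\bar w_j}\|p-\bar b_j\|^2+\|x-\bar b_j\|^2\qquad\text{and}\qquad\bar s_j\ge\rho^2 .$$

From $\omega_j$ and $P$ alone, one can compute

$$\hat s_j=\mathbb E_{p\sim\bar w_j}\|p-\bar b_j\|^2+\tfrac1k\|v-G\bar b_j\|^2-1 .$$

We *accept at time $j$* if $j$ is the first index with $\hat s_j\le c(1+3\zeta)$.

Given $y$, the vector $v-G\bar b_j$ has independent centered Gaussian entries of variance $1+\|x-\bar b_j\|^2$. Apply the bound $\Pr[|\chi^2_k/k-1|>a]\le2e^{-ka^2/8}$ with $a=\zeta/3$. With probability at least $1-\eta/2$, we get $|\hat s_j-\bar s_j|\le\frac\zeta3(1+\bar s_j)$ for all $j\le T$. Call this event $\mathcal E_1$. Since $1+c(1+4\zeta)<3c$, on $\mathcal E_1$ we have

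$$\begin{aligned}\bar s_j\le c(1+2\zeta)&\ \Longrightarrow\ \hat s_j\le c(1+3\zeta),\\ \bar s_j\ge c(1+4\zeta)&\ \Longrightarrow\ \hat s_j>c(1+3\zeta).\end{aligned}\tag{12}$$

*The document vector.* Define

$$\nu_j=\exp\Bigl(\int_0^j\langle b_t,dy_t\rangle-\frac12\int_0^j\|b_t\|^2dt\Bigr)\,\mathsf n(v-G\bar b_j).$$

This function does not depend on $x$. It is a probability density, because $b_t$ is bounded and adapted. Put

$$\ln N_0=(1+\zeta)\frac{\Lambda+1}{\theta-\zeta}+\lambda+7k,\qquad E_j=\{(\omega_j,u):\text{we accept at time }j,\ u\le N_0\nu_j(\omega_j)\}.$$

Each $E_j$ has measure at most $N_0$. So $g_P=\sqrt T\bigoplus_j\mathbf 1_{E_j}$ satisfies $\|g_P\|^2\le T^2N_0$, and

$$\ln(T^2N_0)\le(1+3\zeta/\theta)\,\theta^{-2}\ln m+O\bigl(\zeta^{-2}\ln(\ln(2m)/\zeta)\bigr).$$

Together with $\ln\ln(2m)\le\zeta^2\ln(2m)+2\ln(1/\zeta)$, this gives (7).

By Lemma A.1, $\tau_P(x)=\sum_j\Pr_x[E_j]$, and $u\le f_{x,j}$ almost surely in the $j$-th term. Therefore

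$$\Pr[\text{for some }j,\text{ we accept at time }j\text{ and }f_{x,j}\le N_0\nu_j]\le\tau_P(x)\le\Pr[\text{we accept}].\tag{13}$$

In particular, $\tau_P(x)\in[0,1]$.

*Far points.* If $\rho\ge\sigma$, then $\bar s_j\ge c(1+4\zeta)$ for every $j$. By (12), we do not accept on $\mathcal E_1$. Hence $\tau_P(x)\le\eta$.

*Near points.* Suppose $\rho\le1$. Set

$$M_t=\int_0^t\langle x-b_r,dW_r\rangle,\qquad U_t=\frac12\langle M\rangle_t=\frac12\int_0^t\|x-b_r\|^2dr,$$

$$Z_t=\sum_{p\in P}\exp\bigl(\theta(\langle W_t,p-x\rangle-t\|p-x\|^2/2)\bigr).$$

The terms of $Z_t$ are proportional to $w_t(p)$. The total variance of $w_t$ is $s_t-\|x-b_t\|^2$. Using $1-\theta=1/c$, Itô's formula gives

$$d\ln Z_t=-\theta\,dM_t-\frac\theta2s_t\,dt+\frac{\theta^2}2\bigl(s_t-\|x-b_t\|^2\bigr)dt=-\theta\,dM_t-\theta^2dU_t-\frac\theta{2c}s_t\,dt .$$

We have $Z_0\le m$. Keeping only the term of $p^*$ gives $\ln Z_t\ge\theta\langle W_t,p^*-x\rangle-\theta t/2$. Hence

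$$\theta U_t+M_t+\frac12\int_0^t\Bigl(\frac{s_r}c-1\Bigr)dr\le\frac{\ln m}\theta+\langle W_t,x-p^*\rangle .$$

Apply (11) three times. With probability at least $1-3\eta/8$, for all $t$,

$$|M_t|\le\zeta U_t+\lambda\qquad\text{and}\qquad\langle W_t,x-p^*\rangle\le\zeta t/2+\lambda .$$

Assume this event and $\mathcal E_1$. Together they have probability at least $1-\eta$. For every $j\le T$ we then have

$$(\theta-\zeta)U_j+\frac12\Bigl(\frac{j\bar s_j}c-(1+\zeta)j\Bigr)\le\Lambda .\tag{14}$$

At $j=T$ this gives $\bar s_T\le c(1+2\zeta)$. By (12), we accept at some time $j\le T$. Fix this $j$.

Either $j=1$, or (12) gives $\bar s_{j-1}>c(1+2\zeta)$. In both cases $j\bar s_j=\int_0^js_t\,dt\ge(j-1)c(1+\zeta)$. So (14) implies

$$U_j\le\frac{\Lambda+1}{\theta-\zeta}.$$

Acceptance also implies $\|v-G\bar b_j\|^2\le k(1+c(1+3\zeta))\le14k$. Substituting $dy_t=x\,dt+dW_t$ in the two densities, we obtain

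$$\ln\frac{f_{x,j}}{\nu_j}=M_j+U_j+\frac12\|v-G\bar b_j\|^2-\frac12\|\xi\|^2\le(1+\zeta)U_j+\lambda+7k\le\ln N_0 .$$

By (13), $\tau_P(x)\ge1-\eta$. ∎

**Lemma A.3 (Cutoff).** *There is a $\Pi$-Lipschitz map $\phi'$ with $\|\phi'\|^2=4/3$ such that every $P$ with $1\le|P|\le m$ has a vector $g'_P$ with the following properties. The function $\chi_P=\langle\phi'(\cdot),g'_P\rangle$ takes values in $[0,1]$ and satisfies (6), and $\|g'_P\|^2\le\Pi$.*

*Proof.* Let $\phi'$ be the map of Lemma A.1 for the densities $f_x$ of $\mathcal N(x,I/T_0)$, so that $L=T_0$. Put $N_1=2e^{16T_0}/\zeta^2\le\Pi$, and let $g'_P$ be the indicator of

$$E=\bigl\{(y,u):\ \max_{p\in P}f_p(y)<u\le N_1\max_{p\in P}f_p(y)\bigr\}.$$

Then $\|g'_P\|^2\le mN_1$ and $\chi_P(x)=\Pr_x[E]\in[0,1]$. By (10),

$$\chi_P(x)\le\Pr_x[u>f_{p^*}(y)]=\int\frac{(f_x-f_{p^*})_+^2}{f_x}\le2T_0\rho^2 .$$

Now let $\frac12\le\rho\le4$. For each $p\in P$,

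$$\Pr_x[u\le f_p(y)]\le2\int\min\{f_x,f_p\}\le2\int\sqrt{f_xf_p}=2e^{-T_0\|x-p\|^2/8}\le\frac{\zeta^2}{2m}.$$

Since $u\le f_x(y)$, Markov's inequality gives

$$\Pr_x[u>N_1f_{p^*}(y)]\le\frac1{N_1}\int\frac{f_x^2}{f_{p^*}}=\frac{e^{T_0\rho^2}}{N_1}\le\frac{\zeta^2}2 .$$

A union bound gives $\chi_P(x)\ge1-\zeta^2$. ∎

### A.2 Inactive Scales

By (4), each tree edge has little mass outside the active bands. The next lemma shows that cancellation among edges cannot destroy this property.

**Lemma A.4.** *If $\Omega\cap J=\emptyset$, then every $w\in\mathcal L_A$ satisfies $\|w|_\Omega\|\le\mu^2\|w\|$.*

*Proof.* Write $w=\sum_p\alpha_pA(p)$ with $\sum_p\alpha_p=0$. Let $e=\{p_e,p'_e\}$ be an edge of the minimum spanning tree, with length $\ell_e$. Let $P_e$ be the component containing $p_e$ after $e$ is deleted. Then

$$w=\sum_et_e\bigl(A(p_e)-A(p'_e)\bigr),\qquad t_e=\sum_{p\in P_e}\alpha_p .$$

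We claim that $t_e^2\ell_e\le2m^3\|w\|^2$.

Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and put $H_g(s)=\sum_p\alpha_p\mathbf 1[\langle g,p\rangle\le s]$. Because the $\alpha_p$ sum to zero,

$$\int_{\mathbb R}H_g^2=-\frac12\sum_{p,p'}\alpha_p\alpha_{p'}|\langle g,p-p'\rangle|,\qquad\|w\|^2=-\frac12\sum_{p,p'}\alpha_p\alpha_{p'}\|p-p'\| .$$

Hence $\mathbb E\int H_g^2=\sqrt{2/\pi}\,\|w\|^2\le\|w\|^2$.

By minimality of the tree, every pair $p\in P_e$, $p'\in P\setminus P_e$ has $\|p-p'\|\ge\ell_e$. For such a pair, $\Pr[|\langle g,p-p'\rangle|<\ell_e/m^2]\le1/m^2$. So with probability at least $1/2$, all these pairs have projections at least $\ell_e/m^2$ apart.

On this event, sort $P$ by $\langle g,p\rangle$ and split it into maximal runs that lie inside or outside $P_e$. There are fewer than $m$ gaps between consecutive runs. Each has length at least $\ell_e/m^2$, and $H_g$ is constant on it. The number $t_e$ is a signed sum of the values of $H_g$ on these gaps, with each gap used once. By Cauchy–Schwarz,

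$$t_e^2\le m\cdot\frac{m^2}{\ell_e}\int H_g^2 .$$

Taking expectations proves the claim. Finally, by (4),

$$\|w|_\Omega\|\le\sum_e|t_e|\sqrt{2\ell_e/K}\le2\sqrt{m^5/K}\,\|w\|=\mu^2\|w\| .\qquad∎$$

For a random variable $Y$, write $\|Y\|_{L^s}=(\mathbb E|Y|^s)^{1/s}$. A standard Gaussian has $L^s$ norm at most $\sqrt s$ for $s\ge1$.

**Lemma A.5.** *For every $x$ and every $s\ge1$,*

$$\bigl|\mathbb EY_{\rm in}(x)-\psi(\rho)^z\bigr|=O(\zeta)\rho^z,\qquad\|Y_{\rm in}(x)\|_{L^s}\le\Pi s^z\rho^z .$$

*Proof.* Let $v=A(x)-A(p^*)$, so that $\|v\|^2=\rho$. Let $a=A_\Omega^\perp(x)$. Then

$$\|a\|^2=\min_{w\in\mathcal L_A}\Bigl(\|(v-w)|_\Omega\|^2+\mu^2\|v-w\|^2\Bigr)\le\psi_\Omega(\rho)+\mu^2\rho\le2\rho .$$

The minimizer satisfies $\|w\|\le\|v\|+\|a\|/\mu\le2\sqrt\rho/\mu$. If $\Omega\cap J=\emptyset$, Lemma A.4 gives

$$\sqrt{\psi_\Omega(\rho)}=\|v|_\Omega\|\le\|a\|+\mu^2\|w\|\le\|a\|+2\mu\sqrt\rho .$$

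Since $\psi_\Omega(\rho)\le\rho$, these bounds imply $\bigl|\|a\|^2-\psi_\Omega(\rho)\bigr|\le4\mu\rho$ whenever $\Omega\cap J=\emptyset$.

This event has probability $(1-1/n_0)^{n_P}\ge1/4$. Conditioned on it, $\psi_\Omega(\rho)$ has mean $\psi(\rho)/n_0$. By (3), given $\Omega$, the variable $\langle S(x),e_P\rangle$ is a centered Gaussian with variance $\|a\|^2$. Therefore

$$|\mathbb EY_0(x)-\psi(\rho)|\le4n_0\mu\rho=4\zeta\rho,\qquad\|Y_0(x)\|_{L^s}\le16n_0s\rho .$$

Multiplying $z$ independent copies proves the lemma. ∎

### A.3 Active Scales

**Lemma A.6.** *We have $|\mathcal I|\le\Pi$. For every $x$ and every $s\ge1$,*

$$h(\rho/\sigma)-O(\zeta)\rho^z\le\mathbb EY_{\rm act}(x)\le h((1+\zeta)\rho)+O(\zeta)\rho^z,\qquad\|Y_{\rm act}(x)\|_{L^s}\le\Pi\sqrt N\,s^z\rho^z .$$

*Proof.* Since $h(t)\le2t^{z-1}\psi_J(t)$, every $i\in\mathcal I$ has $\psi_J(r_i)>\zeta^2r_i/2$. By (4), some active band then meets $[\zeta^2r_i/4,\,4r_i/\zeta^2]$. Each band does so for $O(\zeta^{-1}\ln(1/\zeta))$ indices $i$. Hence $|\mathcal I|\le\Pi$.

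*Moments.* By (9) and $h(r_i)\le r_i^z$, the powers of $r_i$ cancel in each term of $\beta_P$. Thus $|\beta_P|\le\Pi\sqrt N$ always. By (2), (3) and (8), the other $2z$ factors of $Y_{\rm act}(x)$ are independent centered Gaussians of variance at most $\Pi\rho$. This proves the moment bound. It also settles the case $\rho=0$, so assume $\rho>0$.

*Expectation.* A Gaussian functional satisfies

$$\mathbb E\bigl[\sqrt{\pi/2}\,\|g\|\,\mathrm{sign}(X(g))\,X(a)\bigr]=\langle a,g\rangle,$$

as one sees by splitting $a$ into parts parallel and orthogonal to $g$. Independence of the sketches and (9) give

$$\mathbb EY_{\rm act}(x)=\sum_{i\in\mathcal I}h(r_i)\,\bigl(\tau_i(x)-\tau_{i-1}(x)\bigr)\,\chi_i(x)^{2z}.\tag{15}$$

Let $i_0$ be the largest index with $r_{i_0}\le\rho/\sigma$. Let $i_1$ be the smallest index with $r_{i_1}\ge\rho$. Define $\tau^\circ_i$ to be $0$ for $i\le i_0$, $1$ for $i\ge i_1$, and $\tau_i(x)$ otherwise. By (5), $|\tau_i(x)-\tau_i^\circ|\le\eta$ for all $i$. By (6), replacing every $\tau_i(x)$ by $\tau_i^\circ$ changes (15) by at most

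$$2\eta\sum_{i\in\mathbb Z}r_i^z\min\{1,\,2T_0\rho^2/r_i^2\}^{2z}=O(\eta T_0/\zeta)\,\rho^z=O(\zeta)\rho^z .$$

After this replacement, only indices $i_0<i\le i_1$ contribute. There are $O(1/\zeta)$ of them, and each has $\rho/\sigma<r_i<(1+\zeta)\rho$. For these indices, (6) gives $\chi_i(x)\ge1-\zeta^2$. Those outside $\mathcal I$ have $h(r_i)\le\zeta^2r_i^z$. So replacing $\chi_i(x)$ by $1$ and adding the indices outside $\mathcal I$ changes the sum by another $O(\zeta)\rho^z$.

Summation by parts turns the resulting sum into

$$\sum_{i=i_0+1}^{i_1}h(r_i)(\tau_i^\circ-\tau^\circ_{i-1})=h(r_{i_1})-\sum_{i=i_0+1}^{i_1-1}\tau_i^\circ\,\bigl(h(r_{i+1})-h(r_i)\bigr).$$

Since $h$ is nondecreasing and $\tau_i^\circ\in[0,1]$, this lies between $h(r_{i_0+1})\ge h(\rho/\sigma)$ and $h(r_{i_1})\le h((1+\zeta)\rho)$. ∎

### A.4 Proofs of the Main Results

The repetitions must be combined by an average, so that the estimate remains an inner product. We use the following standard type of moment bound.

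**Lemma A.7.** *Let $z\in\{1,2\}$. Let $Y_1,\dots,Y_R$ be independent and centered, with $\|Y_i\|_{L^s}\le bs^z$ for all $s\ge2$. Suppose $R=a^2t^z$, where $a\ge1$ is an integer and $t\ge2$ is even. Then*

$$\Pr\Bigl[\Bigl|\frac1R\sum_iY_i\Bigr|>\frac{2e^4b}a\Bigr]\le e^{-t}.$$

*Proof.* Expand the $t$-th power. Terms in which some index appears exactly once have mean zero, so

$$\mathbb E\Bigl(\sum_iY_i\Bigr)^t\le\sum_{j\le t/2}\binom Rj\sum_{\substack{t_1+\dots+t_j=t\\t_l\ge2}}t!\prod_{l=1}^j\frac{(bt_l^z)^{t_l}}{t_l!}.$$

We have $t_l^{t_l}/t_l!\le e^{t_l}$. Also $\prod_lt_l^{t_l}\le\prod_l\bigl(t_l\,t^{t_l-1}\bigr)\le e^tt^{t-j}$. So the product is at most $(e^zb)^tt^{(z-1)(t-j)}$.

The inner sum has at most $2^t$ terms. Moreover $t!\le t^t$ and $\binom Rj\le a^tt^{zj}/j!$. Therefore

$$\mathbb E\Bigl(\sum_iY_i\Bigr)^t\le(2e^zab\,t^z)^t\sum_j\frac{t^j}{j!}\le(2e^3ab\,t^z)^t .$$

Divide by $R^t$ and apply Markov's inequality. ∎

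**Proof of Theorem 2.1.** Put $\varepsilon_0=(1-\gamma/8)\varepsilon$, and choose $c$ so that

$$c^{z/2}=\frac{1+\varepsilon_0}{1-\varepsilon_0}.$$

Then $c\le9$, $\theta\ge\varepsilon$ and $\theta^{-2}=\kappa_z(\varepsilon_0)$. The scaling factor $2/(1+c^{-z/2})$ equals $1+\varepsilon_0$. Let $\zeta=\gamma\varepsilon/C_0$ for a large absolute constant $C_0\ge10$.

*Expectation.* Since $\psi$ is nondecreasing and $\psi(t)^z+h(t)=t^z$,

$$\psi(\rho)^z+h(\rho/\sigma)\ge(\rho/\sigma)^z,\qquad\psi(\rho)^z+h((1+\zeta)\rho)\le(1+\zeta)^z\rho^z .$$

Lemmas A.5 and A.6 therefore give

$$\bigl(c^{-z/2}-O(\zeta)\bigr)\rho(x)^z\le\mathbb EY(x)\le\bigl(1+O(\zeta)\bigr)\rho(x)^z .$$

Sum over $x\in Q$ and multiply by $1+\varepsilon_0$. Writing $\mathrm{CD}_z$ for $\mathrm{CD}_z(Q,P)$, we get

$$\bigl|\mathbb E\langle\mathbf F_{\rm q}(Q),\mathbf F_{\rm doc}(P)\rangle-\mathrm{CD}_z\bigr|\le(\varepsilon_0+O(\zeta))\,\mathrm{CD}_z .$$

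*Concentration.* By the same lemmas and Minkowski's inequality, for all $s\ge1$,

$$\Bigl\|\sum_{q\in Q}\bigl(Y(q)-\mathbb EY(q)\bigr)\Bigr\|_{L^s}\le b_0s^z\,\mathrm{CD}_z,$$

where $b_0=\Pi\sqrt N$ does not depend on $Q$ or $P$. No union bound over $Q$ is needed.

Let $t$ be the least even integer with $t\ge\ln(1/\delta)$. Let $a=\lceil2e^4b_0/\zeta\rceil$ and $R_{\rm reps}=a^2t^z$. By Lemma A.7, with probability at least $1-\delta$, the FDE inner product is within $2\zeta\,\mathrm{CD}_z$ of its mean. The total relative error is $\varepsilon_0+O(\zeta)$, which is at most $\varepsilon$ when $C_0$ is large enough.

*Dimension.* We have $d_{\rm FDE}=2(m+1)^{2z}R_{\rm reps}\le\Pi N\log^z(1/\delta)$. Also,

$$\frac{1+3\zeta/\theta}{\theta^2}\le\frac{1+3\gamma/C_0}{(1-\gamma/8)^2}\,\kappa_z(\varepsilon)\le(1+\gamma)\,\kappa_z(\varepsilon).$$

Substituting this in (7) gives the stated bound. ∎

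**Proof of Corollary 2.2.** Take the encodings of Theorem 2.1 with $z=2$, and replace them by $(|Q|,\mathbf F_{\rm q}(Q))$ and $(1,-\frac12\mathbf F_{\rm doc}(P))$. Part (a) follows from (1).

For (b), all $n$ estimates are accurate with probability at least $1-n\delta$. The largest new inner product corresponds to the smallest estimate of $\mathrm{CD}_2$. Hence $(1-\varepsilon)\mathrm{CD}_2(Q,P_{i^*})\le(1+\varepsilon)\mathrm{CD}_2(Q,P_i)$ for every $i$. Now apply (1). ∎

**Proof of Proposition 2.3.** Let $n=\lfloor(2\delta)^{-1/2}\rfloor$. For $i,j\le n$, put $x_i=4^{-i}$ and $P_j=\{0,x_j\}$. The distance from $x_i$ to $P_j$ is zero if $i=j$, and lies in $[\frac34x_i,x_i]$ otherwise.

Since $n^2\delta\le1/2$, some realization of the encoding is accurate on all $n^2$ pairs. For this realization, consider the matrix with entries

$$x_i^{-z}\,\langle\mathbf F_{\rm q}(\{x_i\}),\mathbf F_{\rm doc}(P_j)\rangle .$$

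It has rank at most $d_{\rm FDE}$, zero diagonal, and all other entries in $[1/4,3/2]$. Its rows therefore have $\ell_\infty$ norm at most $3/2$ and pairwise $\ell_\infty$ distance at least $1/4$. In the row space, the open balls of radius $1/8$ around the rows are disjoint and lie in the ball of radius $13/8$. Comparing volumes gives $n\le13^{d_{\rm FDE}}$. ∎
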